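# Can perfectly aligned encoders keep modality-specific information? An exact out-of-sample law in a spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment is widely expected to remove the information that only one modality carries. We show that this can fail when the encoders overfit the training pairs. In our model, each of $M$ modalities consists of finitely many latent features and isotropic Gaussian noise, and the latent dimension is fixed. First, we consider a quadratic alignment loss with whitening and weight decay, linear or polynomial-kernel encoders, and input dimensions proportional to the sample size. We compute the exact limit of the out-of-sample linear-probe performance for every target. For a modality-specific feature, it is the performance of PCA multiplied by an explicit factor. This factor can be positive even when all modalities have identical training embeddings. For modalities of equal size, this happens only in a bounded window of sample sizes, so that additional training pairs erase the feature. Then, we consider linear encoders with unit-norm training embeddings and a class of contrastive losses that includes InfoNCE with pooled negatives. When the input dimension is much larger than the sample size, the latent features have a density and are strong enough, and the latent space can hold them all, no linearly decodable information is lost in the limit.

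## 1 Introduction

Many multimodal models are pre-trained by giving similar representations to paired observations, such as radar and optical images of one area (Astruc et al., 2024). Sensors are combined because they measure different things, but this objective rewards only their agreement. Information-theoretic analyses accordingly conclude that aligned representations miss modality-specific information (Jiang et al., 2023; Liang et al., 2023; Dufumier et al., 2025).

Thoreau et al. (2025) restated the question in terms of what a linear probe can extract. They gave conditions for a loss of information on the training set with linear encoders. They left open the size of this loss, generalization, pre-training without labels, and a theory for non-linear encoders and contrastive objectives. In their remote sensing experiment, alignment did not reduce accuracy, and they suggested that one encoder had simply fitted the representations of the other.

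This suggestion is our starting point. If the second encoder can memorize the training set, the first can represent a feature that the second never observes, and the training alignment loss can still be zero. Weight decay may favor this solution, because a feature of large variance is cheap to encode. In a model with finitely many latent features, isotropic Gaussian noise and a fixed latent dimension, we obtain the following results.

- For quadratic alignment of any number of modalities, with linear or polynomial-kernel encoders in the proportional regime, we determine the limiting out-of-sample informativeness of every representation for every target (Theorem 1). Exact alignment is included whenever each encoder can interpolate.
- We deduce a closed formula and a sharp threshold for modality-specific features (Theorem 2). Under exact alignment of modalities of equal size, such a feature survives only in a window of sample sizes (Corollary 1).
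- For linear encoders on very high-dimensional data with strong latent features, we show that contrastive training can be asymptotically lossless (Theorem 3).

Section 2 describes the model. Section 3 treats quadratic alignment and Section 4 treats contrastive losses. Section 5 compares the results with earlier work, and Section 6 discusses their limits. Complete proofs are in the Appendix.

## 2 Multimodal Alignment Out of Sample

We observe $N$ independent copies of $(x_1,\dots,x_M)$, with $M\ge2$. In an orthonormal basis unknown to the learner,
$$x_i=(a_i,\xi_i)\in\mathbb R^{r_i}\times\mathbb R^{D_i}.$$
The latent vector $a=(a_1,\dots,a_M)\in\mathbb R^r$ is centered and has a fixed law with finite moments of all orders. Each $\operatorname{Cov}(a_i)$ is invertible, and the dependence between modalities is arbitrary. The noises $\xi_i$ are standard Gaussian, independent of each other and of $a$. A *target* is a centered variable $Y$ of variance one such that $(a,Y)$ has a fixed law and is independent of the noises.

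**Definition 1 (Out-of-sample informativeness).** For a random vector $U$, let
$$\sigma(U;Y)=1-\min_{w,c}\ \mathbb E\,(Y-w\cdot U-c)^2 .$$
For a trained encoder $f_i$, we write $\sigma(f_i;Y)$ for $\sigma(f_i(x_i);Y)$, computed on a fresh sample given the training set.

This is the test-time version of the $\sigma$-informativeness of Thoreau et al. (2025).

**Definition 2 (Specific feature).** A coordinate $\varphi$ of $a_1$ is *specific* if it is uncorrelated with all other coordinates of $a$. Its target is $Y_\varphi=\varphi/\sqrt{\operatorname{Var}\varphi}$.

For instance, $\varphi$ may be independent of all the other modalities.

**Framework.** The encoder $f_i$ has $K$ coordinates in the Hilbert space of the kernel
$$\kappa_i(x,x')=D_i\,h_i(x\cdot x'/D_i),\qquad h_i(t)=t+\sum_{j\ge2}c_{ij}t^j ,$$
where $h_i$ is a fixed polynomial with $c_{ij}\geq0$. We put $\gamma_i=h_i(1)-1$. The case $\gamma_i=0$ gives linear encoders with the Frobenius norm.

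Let $Z_i\in\mathbb R^{N\times K}$ contain the training outputs of $f_i$, shifted by a free bias. No label is used. We solve
$$\min_{f_1,\dots,f_M,\,Z}\ \underbrace{\sum_i\|f_i\|^2}_{\text{weight decay}}+\underbrace{\frac\lambda N\sum_i\|Z_i-Z\|_F^2}_{\text{alignment}}\quad\text{subject to}\quad Z^T\mathbf 1=0,\quad Z^TZ=NI_K. \tag{1}$$
This is a regularized kernel form of the generalized canonical correlation analysis of Carroll (1968). The constraint prevents collapse. We allow $\lambda\in(0,\infty]$. The value $\lambda=\infty$ means *exact alignment*: the encoders have minimal norm subject to $Z_1=\dots=Z_M=Z$.

In Section 3, $K$ and $\lambda$ are fixed, $N\to\infty$, and for every $i$ we assume
$$D_i/N\to\delta_i\in(0,\infty),\qquad \eta_i:=\lambda^{-1}+\delta_i\gamma_i>0\ \text{ or }\ \delta_i>1. \tag{A}$$
The second condition only excludes exact alignment of a linear encoder with $\delta_i\le1$. All limits are in probability and hold for any choice of global minimizer.

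## 3 How Overfitted Alignment Preserves Information

We first solve problem (1) for all targets, and then specialize to a specific feature. The solution uses the functions
$$k_i(\rho)=\eta_i+\frac{\delta_i}{1-\rho},\qquad u_i(\rho)=1+\rho\,k_i(\rho).$$
On the interval $I_i=\{\rho<(1+\sqrt{\delta_i})^{-1}:u_i(\rho)>0\}$, the product $k_iu_i$ increases from $0$. Let $\rho_i(m)\in I_i$ solve $k_iu_i=m$, and regard $k_i$ and $u_i$ as functions of $m$. With primes denoting evaluation at $m'$, put
$$p_i(m,m')=\frac{\delta_i\,u_iu_i'}{k_ik_i'\,\big[(1-\rho_i)(1-\rho_i')-\delta_i\rho_i\rho_i'\big]},\qquad \pi_i=\frac{p_i}{1+p_i}. \tag{2}$$
The function $\Pi(m)=\sum_i\pi_i(m,m)$ is increasing and equals $1$ at a unique point $m_*$ (Appendix A.1, Step 3).

For $v=(v_1,\dots,v_M)\in\mathbb R^r$ and $m\le m_*$, write $y_i=v_i\cdot a_i$ and $\bar y=\sum_iu_iy_i$. Define a symmetric $r\times r$ matrix $F(m)$ by
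$$v^TF(m)v=|v|^2+\sum_i\frac{\mathbb E\,y_i^2}{k_i}-\frac{\mathbb E\,\bar y^2}{m}. \tag{3}$$
Let $m_1\le\dots\le m_L$ be the points of $(0,m_*)$ at which $F$ is singular, each repeated $\dim\ker F$ times. We will see that $L\le r$. Choose $v^\ell\in\ker F(m_\ell)$ so as to obtain a basis of each kernel, and denote the associated variables by $y_i^\ell$ and $\bar y^\ell$.

**Theorem 1 (Out-of-sample solution of problem (1)).** *Assume (A), and that $K\ge L$ or $m_K<m_{K+1}$. Let $J=\min(K,L)$. For $\ell,\ell'\le J$, define*
$$(Q_i)_{\ell\ell'}=\frac{\pi_i}{u_i(m_\ell)\,u_i(m_{\ell'})}\left(E_i+\frac{\sum_j\pi_jE_j}{1-\sum_j\pi_j}\right), \tag{4}$$
*where $\pi_j=\pi_j(m_\ell,m_{\ell'})$ and $E_j=\mathbb E[(\bar y^\ell-y_j^\ell)(\bar y^{\ell'}-y_j^{\ell'})]$. Then $Q_i$ is positive definite, and for every modality $i$ and target $Y$,*
$$\sigma(f_i;Y)\longrightarrow\sigma\big((y_i^1,\dots,y_i^J)+\varepsilon_i\,;\,Y\big),$$
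*where $\varepsilon_i\sim\mathcal N(0,Q_i)$ is independent of $(a,Y)$. The limit is $0$ if $J=0$.*

Thus $J$ latent coordinates carry explicit features in explicit noise. The other coordinates only fit chance correlations, and increasing $K$ beyond $L$ recovers nothing.

*Proof.* The embedding $Z$ is given by the bottom eigenvectors of the sum of the inverse regularized Gram matrices. The argument has three parts.

1. This sum is a finite-rank perturbation of a sum of asymptotically free matrices (Steps 1 and 2).
2. We compute the limiting resolvent as a series of orthogonal terms (Steps 3 and 4).
3. We identify the eigenvectors outside the bulk and show that a probe can extract nothing from the others (Steps 5 to 7).

The details are in Appendix A.1. ∎

Now let $\varphi$ be a specific feature of variance $\theta$. If $\theta>1+\sqrt{\delta_1}$, let $m_\theta$ be the value of $k_1u_1$ at $\rho=1/\theta$, and put
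$$\sigma_{\rm PCA}=1-\frac{\delta_1}{(\theta-1)^2}.$$
For Gaussian data, the overlap formula of Paul (2007) shows that this is the out-of-sample informativeness of the corresponding principal component of modality 1 alone.

**Theorem 2 (Exact information loss by alignment).** *Assume (A).*

*i) Suppose that $\theta>1+\sqrt{\delta_1}$, $m_\theta<m_*$ and $K\ge r$. Let $p_1=p_1(m_\theta,m_\theta)$ and $s=\sum_{j\ge2}\pi_j(m_\theta,m_\theta)$. Then*
$$\sigma(f_1;Y_\varphi)\longrightarrow\sigma_\infty:=\sigma_{\rm PCA}\Big(1-\frac{p_1s}{1-s}\Big)>0. \tag{5}$$
*The coefficient of determination of $\varphi$ on $Z$, computed on the training set, tends to $(1-s)\sigma_\infty$.*

*ii) If $\theta\le1+\sqrt{\delta_1}$ or $m_\theta\ge m_*$, then $\sigma(f_1;Y_\varphi)\to0$ for every fixed $K$.*

For two modalities, (5) reads
$$\sigma_\infty=\sigma_{\rm PCA}\,(1-p_1p_2).$$
The limit does not depend on the shared features. Moreover $p_2\to0$ as $\delta_2\to\infty$, so exact alignment with a very wide modality is as good as PCA, even if that modality is pure noise.

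The last claim of i) exhibits the mechanism. When $\lambda=\infty$, we have $Z_2=Z$. The training outputs of the second encoder therefore reveal $\varphi$, although its input may be independent of $\varphi$. Such a gap between training and test behavior is necessary: if $\varphi$ is independent of $x_2$ and the encoders agree on fresh data, then $\sigma(f_1;Y_\varphi)=0$.

**Corollary 1 (More pairs can erase a feature).** *Assume (A), with $\delta_i=\delta$ and $\gamma_i=\gamma$ for all $i$. Let $K\ge r$ and $\theta>1+\sqrt\delta$, and put*
$$k=\frac1\lambda+\delta\gamma+\frac{\delta\theta}{\theta-1},\qquad p=\frac{\delta\,(1+\theta/k)^2}{(\theta-1)^2-\delta}.$$
*If $(M-1)p\ge1$, the limit of $\sigma(f_1;Y_\varphi)$ is $0$. Otherwise it equals*
$$\sigma_{\rm PCA}\,\frac{(1+p)\big(1-(M-1)p\big)}{1-(M-2)p},$$
*which is strictly decreasing in $\lambda$. For $\lambda=\infty$, the limit is positive if and only if*
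$$(M-1)\big(\delta+c(\theta-1)\big)^2<\delta\big((\theta-1)^2-\delta\big),\qquad c=\frac{\theta}{\theta+\gamma(\theta-1)}. \tag{6}$$
*The solutions $\delta$ of (6) form a possibly empty interval, bounded away from $0$ and $\infty$. For linear encoders, this interval lies in $(M-1,\infty)$, and it is non-empty if and only if $\theta>(\sqrt M+\sqrt{M-1})^2$.*

*Proof.* Theorem 2 and Corollary 1 are proved in Appendix A.2. ∎

**Example.** Take two exactly aligned linear encoders, $D_1=D_2=D$ and $\theta=11$. The window is $|D/N-20|<\sqrt{350}$. The formulas give the following limits.

| Training pairs | PCA on modality 1 | Aligned encoder 1, test data | Aligned encoder 2, training data |
|---|---|---|---|
| $N=D/50$ | $0.50$ | $0$ | $0$ |
| $N=D/5$ | $0.95$ | $14/19\approx0.74$ | $1/2$ |
| $N=4D/5$ | $0.9875$ | $0$ | $0$ |

The training alignment loss is zero in all three rows.

## 4 Contrastive Losses

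We now replace the quadratic objective. Call a loss $\mathcal L$ *admissible* if it is a weakly continuous function of a probability measure on $(\mathbb S^{K-1})^M$, and its unique minimizer $\mu_*$ is the law of $(z,\dots,z)$ with $z$ uniform.

An example is full-batch InfoNCE, at any inverse temperature $\beta>0$, with negatives pooled over all modalities:
$$\mathcal L(\mu)=-\frac{\beta}{M(M-1)}\sum_{i\ne j}\mathbb E_\mu[z_i\cdot z_j]+\int\log\Big(\int e^{\beta z\cdot z'}\bar\mu(dz')\Big)\bar\mu(dz).$$
Here $\bar\mu$ is the average of the marginals of $\mu$. The first term is minimal exactly when all $z_i$ agree. The second is minimal exactly when $\bar\mu$ is uniform (Wang and Isola, 2020, Theorem 1).

Let $X_i$ be the data matrix of modality $i$, and let $f_i(x)=V_i^Tx$. Let $\hat\mu$ be the empirical law of the rows of $(X_1V_1,\dots,X_MV_M)$. For fixed $K\ge2$ and $\lambda\in(0,\infty)$, we solve
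$$\min_{V_1,\dots,V_M}\ \sum_i\|V_i\|_F^2+\lambda\mathcal L(\hat\mu)\quad\text{subject to all rows of each }X_iV_i\text{ having norm one}. \tag{7}$$
In place of (A), we take $D_i=D$ and $x_i=(\sqrt{\theta_N}\,a_i,\xi_i)$, and assume that as $N\to\infty$,
$$\delta_N:=D/N\to\infty,\qquad\theta_N/\sqrt{\delta_N}\to\infty,\qquad\theta_N/\delta_N\to\vartheta\in[0,\infty). \tag{B}$$
The scale $\sqrt{\delta_N}$ is that of the PCA threshold.

Write $a_i=R_i\zeta$, where $\zeta\in\mathbb R^d$ has identity covariance and $d$ is the rank of $\operatorname{Cov}(a)$. Put
$$T_i=R_i^TR_i\,(I+\vartheta R_i^TR_i)^{-1},\qquad T=\sum_iT_i .$$

**Theorem 3 (Lossless contrastive alignment).** *Assume (B), that $\mathcal L$ is admissible, and that $\zeta$ has a density. Then the minimizers of (7) satisfy $\hat\mu\to\mu_*$, and the following holds.*

*i) If $K\ge d$, then $\sigma(f_i;Y)\to\sigma(x_i;Y)$ for every modality $i$ and every target $Y$.*

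*ii) Suppose that $K<d$, that $\zeta$ is Gaussian, and that the $K$-th largest eigenvalue of $T$ exceeds the next one. Let $\varphi$ be a specific feature such that $\operatorname{Var}\varphi/(1+\vartheta\operatorname{Var}\varphi)$ is at least this $K$-th eigenvalue. Then $\sigma(f_1;Y_\varphi)\to1$.*

In case i), the training embeddings become perfectly aligned, yet each representation is as informative as its raw input. In case ii), the sufficient condition is the same for every admissible loss.

*Proof.* The loss fixes the configuration of the embeddings, but it does not determine which sample is sent to which point. Weight decay selects this assignment through a transport problem, whose solutions we show to have full rank. The details are in Appendix A.3. ∎

## 5 Related work

Jiang et al. (2023), Liang et al. (2023), Dufumier et al. (2025) and Shihata (2026) establish losses of modality-specific information under assumptions on the population law of the representations. Kamai et al. (2026) give a population phase diagram for alignment and cross-modal prediction. Our results are compatible with these, since our encoders agree only on the training set. They are also compatible with Thoreau et al. (2025), who require modality 2 to predict the first target poorly in sample, which excludes interpolation. Proposed remedies change the objective or add private branches (Liang et al., 2023; Vo et al., 2026). Problems (1) and (7) contain no term designed to retain specific information.

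The closest results come from random matrix theory. Bao et al. (2019) and Bykhovskaya and Gorin (2023) analyze canonical correlations with more samples than dimensions. The preprint *Ridge Canonical Correlation Analysis in High Dimensions* (arXiv:2612.50207) computes outliers and population performance under a ridge penalty. We have seen only excerpts of it, which concern the correlated signal of two views. It probably overlaps with Theorem 1 for two linear encoders, and we claim no priority for shared features in that case.

Léger and Chatelain (2025) showed that view-specific components produce outliers in two-view partial least squares, where they are regarded as artifacts. That method maximizes a covariance and does not force the embeddings to agree. Our results add the out-of-sample law up to exact alignment, the window of sample sizes, any number of modalities, non-linear encoders, and contrastive losses.

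Several ideas are borrowed. High-dimensional noise acts as a memory in benign overfitting (Bartlett et al., 2020). Fitting random targets can produce useful features (Bojanowski and Joulin, 2017; Maennel et al., 2020). Jayaraman et al. (2024) observed empirically that vision-language models memorize image content absent from the captions. Lodhia (2021) found the bulk spectrum of harmonic means of Wishart matrices. Our treatment of outliers follows the strategy of Belinschi et al. (2017), and the resolvent series goes back to Haagerup (1997) and Lehner (2001).

## 6 Limitations and perspectives

In the model studied here, overfitting lets aligned encoders keep modality-specific information, and the amount kept can be computed. The model has several restrictions. First, the noise is isotropic and Gaussian, and the number of latent features and the latent dimension are fixed. Second, the non-linear encoders are kernel machines, and we study global minimizers rather than training dynamics. Third, the sharp threshold is proved only for the quadratic loss. Theorem 3 needs $D/N\to\infty$ and imposes normalization as a constraint, and we have not shown that InfoNCE with only cross-modal negatives is admissible. Finally, we report no experiments.

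Corollary 1 suggests a test for deep models. At a fixed architecture and a near-zero training alignment loss, probes for sensor-specific quantities may first improve and then deteriorate as the paired dataset grows.

## A Appendix

### A.1 Proof of Theorem 1

**Step 1 (Reduction to an eigenvalue problem).** Optimizing the biases centers the outputs. We therefore work on $\mathbf 1^\perp\subset\mathbb R^N$, with the inner product $\langle z,z'\rangle=z^Tz'/N$. Let $A_i$ and $G_i$ be the centered sample matrices of $a_i$ and $\xi_i$. In an orthonormal basis of $\mathbf 1^\perp$, the entries of $G_i$ are independent standard Gaussians.

Let $\Gamma_i$ be the compression of $[\kappa_i(x_{in},x_{in'})/N]_{n,n'}+\lambda^{-1}I$ to $\mathbf 1^\perp$, and let $W_i=\Gamma_i-A_iA_i^T/N$. We claim that
$$\|W_i-G_iG_i^T/N-\eta_iI\|\to0,\qquad\sup_{\|\alpha\|\le1}\operatorname{Var}_x\Big(\frac1N\sum_n\alpha_n\big[\kappa_i(x,x_{in})-x\cdot x_{in}\big]\Big)\to0. \tag{8}$$

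Drop the index $i$ and treat each monomial of $h$ separately. For independent samples, $t=x\cdot x'/D$ satisfies $\mathbb E\,t^{2j}=O(N^{-j})$. Also $\max_n\big||x_n|^2/D-1\big|\to0$.

For $j\ge3$, the matrix $[t_{nn'}^j]$ is $I+o(1)$, because its off-diagonal part has expected squared Frobenius norm $O(1/N)$. On a fresh sample, the Cauchy–Schwarz inequality gives
$$\mathbb E_x\Big(\sum_n\alpha_nt_n^j\Big)^2\le N\sum_n\mathbb E_x\,t_n^{2j}=O_P(1/N).$$

For $j=2$, replacing $t^2$ by $(\xi\cdot\xi'/D)^2$ makes an error of second moment $O(N^{-3})$, which is negligible by the same two bounds. Theorem 2.1 of El Karoui (2010) states, in this case, that $S=[(\xi_n\cdot\xi_{n'}/D)^2]$ satisfies $\|S-I-\mathbf 1\mathbf 1^T/D\|\to0$. The rank-one term vanishes on $\mathbf 1^\perp$. Finally,
$$\operatorname{Var}_\xi\Big(\sum_n\alpha_n(\xi\cdot\xi_n/D)^2\Big)=2\alpha^TS\alpha/D^2=O_P(1/N).$$
This proves (8).

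By (A), (8) and the convergence of the extreme Wishart eigenvalues, $W_i$ and $B_i:=W_i^{-1}$ are positive definite and bounded with probability tending to one. Put $B=\sum_iB_i$.

For a given column $z$ of $Z$, problem (1) is a kernel ridge regression, or a minimum-norm interpolation. Its solution is $N^{-1}\sum_n\alpha_{in}\kappa_i(\cdot,x_{in})$ with $\alpha_i=\Gamma_i^{-1}z$, and its cost is $\langle z,\Gamma_i^{-1}z\rangle$. Up to a rotation, which does not change $\sigma$, the columns of $Z$ are thus orthonormal eigenvectors for the $K$ smallest eigenvalues of
$$H=\sum_i\Gamma_i^{-1}\preceq B.$$
For an eigenvector $z$ with eigenvalue $\hat t$, let $v_i=A_i^T\alpha_i/N$. These vectors are bounded, and
$$\alpha_i=B_i(z-A_iv_i),\qquad(B-\hat t\,)z=\sum_iB_iA_iv_i. \tag{9}$$
By (8), the corresponding coordinate of $f_i(x_i)$ is $v_i\cdot a_i$ plus independent Gaussian noise, up to a constant and a term of vanishing variance. The covariance of the noises of two coordinates is
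$$\langle\alpha_i,(W_i-\eta_i)\alpha_i'\rangle+o(1). \tag{10}$$

**Step 2 (The limit space).** Let $w_1,\dots,w_M$ be freely independent elements of a von Neumann algebra with a faithful tracial state $\tau$, such that $w_i-\eta_i$ has the Marchenko–Pastur limit law of $G_iG_i^T/N$. Put $b_i=w_i^{-1}$ and $b=\sum_ib_i$.

A family of matrices *converges strongly* if the normalized trace and the operator norm of every non-commutative polynomial converge. Fan et al. (2021, Section 4.2) prove that independent GOE matrices, together with a strongly convergent deterministic family, converge strongly to free semicircular elements that are free from the limit of that family. Take coordinate projections as the deterministic family, and realize the $G_i$ as off-diagonal blocks. With (8), this shows that $(W_i)$ converges strongly to $(w_i)$. In particular, the smallest eigenvalue of any partial sum of the $B_i$ converges to the bottom of the spectrum of its limit.

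The Wishart matrices are independent of the $A_i$, and their joint law is invariant under orthogonal conjugation. Concentration on the orthogonal group and the law of large numbers then give, for polynomials $\Phi,\Phi'$,
$$\langle\Phi(W)A_iv_i,\ \Phi'(W)A_jv_j'\rangle\to\tau\big(\Phi(w)^*\Phi'(w)\big)\ \mathbb E[y_iy_j']. \tag{11}$$
The right side is an inner product in $L^2(\tau)\otimes\mathcal H$, where $\mathcal H$ is the span of the coordinates of $a$ in $L^2$. We identify $y\in\mathcal H$ with $1\otimes y$.

It suffices to prove the theorem along a further subsequence of any subsequence. We may therefore assume that all these convergences hold almost surely, and argue deterministically. By polynomial approximation, (11) extends to expressions containing the $B_i$ and $(B-t)^{-1}$, locally uniformly in $t<\min\operatorname{spec}b$.

**Step 3 (One modality).** Drop the index $i$. We use the following description of the Marchenko–Pastur law (Silverstein and Choi, 1995). If $\rho\ne0$ and $\delta\rho^2<(1-\rho)^2$, then $\psi=1/\rho+k(\rho)=u/\rho$ lies outside the spectrum of $w$, and $\tau((\psi-w)^{-1})=\rho$.

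By (A), the increasing function $u$ has a zero $\rho_-<0$, which is the left endpoint of $I$. The inequality $\delta\rho^2<(1-\rho)^2$ holds on $I\cup\{\rho_-\}$. For $\rho>0$ this is the definition of $I$. For $\rho\leq0$ it is clear if $\delta\le1$, and it follows from $u\ge0$ if $\delta>1$.

For $\rho\in I$, the element $u-\rho w$ is positive and invertible. This is clear if $\rho\le0$, and $\psi$ lies above the spectrum if $\rho>0$. Put
$$g=(u-\rho w)^{-1},\qquad e=wg/k-1,\qquad\omega=\rho/u.$$
Then $\tau(g)=1$ and $\tau(e)=0$, and direct algebra gives
$$g=1+k\omega e,\qquad w^{-1}(1+e)=\frac gk,\qquad\frac1k-\omega=\frac1m,\qquad(w^{-1}-\omega)^{-1}=m(1+e). \tag{12}$$

For $\rho,\rho'\in I$, let $\chi=\delta/((1-\rho)(1-\rho'))$ and $\Delta=1-\rho\rho'\chi>0$. Then
$$k-k'=(\rho-\rho')\chi,\qquad\omega-\omega'=(\rho-\rho')\Delta/(uu').$$
Computing $\tau(wgg')$ from (12) in two ways gives
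$$\tau(wgg')=k'\big(1+k\omega\,\tau(ee')\big)=k\big(1+k'\omega'\,\tau(ee')\big).$$
Hence $\tau(ee')=\chi uu'/(kk'\Delta)$, where the case $\rho=\rho'$ follows by continuity. Substituting back gives $\tau(gg')=1/\Delta$ and $\tau(wgg')=(k'+\rho\chi)/\Delta$. Since $k'-\eta=(1-\rho)\chi$, we obtain
$$\tau(ee')=p(m,m'),\qquad\frac{\tau\big((w-\eta)gg'\big)}{kk'}=\frac{p(m,m')}{uu'}. \tag{13}$$

Let $X=(w^{-1}-\omega)^{-1}$. Then $m=\tau(X)$ and $1+p(m,m)=\tau(X^2)/\tau(X)^2$. This ratio increases with $\omega$, because $\tau(X^3)\tau(X)>\tau(X^2)^2$. By (2), $p(m,m)$ therefore increases from $0$ to $\infty$ along $I$. As $M\ge2$, the point $m_*$ exists and is unique, and each $\rho_i(m_*)$ lies inside $I_i$. The Cauchy–Schwarz inequality in (13) also gives $\sum_i\pi_i(m,m')<1$ for $m,m'<m_*$.

Finally, $dm/d\omega=\tau(X^2)=m^2(1+p)$, so that $d(1/k)/dm=-\pi/m^2$. The function
$$t(m)=\sum_i\frac1{k_i}-\frac1m$$
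thus has derivative $(1-\Pi(m))/m^2$. It increases from $-\infty$ to $t_*:=t(m_*)$ on $(0,m_*]$.

**Step 4 (The resolvent).** Fix $m<m_*$ and $t=t(m)$. A *word* is a product $e_{i_1}\cdots e_{i_l}$ in which consecutive indices differ. By freeness, words with different index sequences are orthogonal, and a word has squared norm $p_{i_1}\cdots p_{i_l}$. Since $p_i=\pi_i+\pi_i^2+\cdots$, the squared norms of all words, including the empty one, sum to
$$\sum_{l\ge0}\Pi(m)^l=\frac1{1-\Pi(m)}.$$

For $c,y_1,\dots,y_M\in\mathcal H$, we may therefore define
$$n_i=\sum_{\text{words with }i_1=i}e_{i_1}\cdots e_{i_l}\otimes(c-y_{i_l}),\qquad z=c+\sum_in_i,\qquad q_i=c-y_i+\sum_{j\ne i}n_j.$$
Then $n_i=e_iq_i$ and $z-y_i=(1+e_i)q_i$. By (12),
$$\alpha_i:=b_i(z-y_i)=\frac{g_iq_i}{k_i}=\frac{z-y_i}{k_i}-\frac{n_i}m,\qquad\text{so}\qquad\sum_i\alpha_i=tz+\frac{c-\bar y}m. \tag{14}$$

First take all $y_i=0$ and $\|c\|=1$. Then $(b-t)z=c/m$ and $\|z\|^2=(1-\Pi(m))^{-1}$. The spectral law $\mu_b$ of $b$ thus satisfies
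$$\int(x-t)^{-2}\mu_b(dx)\le\frac{m^2}{1-\Pi(m)}.$$
Integrating in $t$ over a compact interval of $(-\infty,t_*)$ shows that $\mu_b$ gives it no mass. Hence $b-t$ is invertible, the inequality is an equality, and $\tau((b-t)^{-1})=m$. The right side diverges as $m\uparrow m_*$. Therefore
$$\min\operatorname{spec}b=t_*>0.$$

Now take $y_i=v_i\cdot a_i$ and $c=\bar y$. By (14), $z=(b-t)^{-1}\sum_ib_iy_i$. We denote this vector by $z(m,v)$.

Consider a second pair $(m',v')$. No word in $q_i$ or $q_i'$ begins with $i$. By freeness, for every bounded function $\phi$,
$$\langle q_i,\phi(w_i)q_i'\rangle=\tau(\phi(w_i))\,\langle q_i,q_i'\rangle. \tag{15}$$
Put $\nu_i=\langle n_i,n_i'\rangle=p_i\langle q_i,q_i'\rangle$ and $\nu=\sum_i\nu_i$. Orthogonality of words gives $\langle q_i,q_i'\rangle=E_i+\nu-\nu_i$, with $E_i=\mathbb E[(\bar y-y_i)(\bar y'-y_i')]$. Hence
$$\nu_i=\pi_i(E_i+\nu),\qquad\nu=\frac{\sum_j\pi_jE_j}{1-\sum_j\pi_j},\qquad\langle z,z'\rangle=\mathbb E[\bar y\bar y']+\nu. \tag{16}$$
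By (13), (14) and (15),
$$\langle\alpha_i,(w_i-\eta_i)\alpha_i'\rangle=\frac{\nu_i}{u_iu_i'}, \tag{17}$$
which is the expression in (4).

We will also use the identity $\sum_iu_i=1+m\,t(m)$. It implies, for $m\le m_*$, that
$$t(m)>0\ \text{ and }\ y_i=\bar y\text{ for all }i\quad\Longrightarrow\quad v=0. \tag{18}$$

**Step 5 (The eigenvalues).** For $t<t_*$ and large $N$, consider the quadratic form
$$(z,v)\mapsto|v|^2+\sum_i\langle z-A_iv_i,B_i(z-A_iv_i)\rangle-t\|z\|^2 .$$
It is positive definite in $z$ alone and in $v$ alone. Minimizing over $v$ gives $\langle z,(H-t)z\rangle$. Minimizing over $z$ gives a form $v^TF_N(t)v$, and the minimum is attained at
$$z_t(v)=(B-t)^{-1}\sum_iB_iA_iv_i .$$
By Sylvester's law of inertia, $H-t$ and $F_N(t)$ have the same number of negative eigenvalues. Moreover, if $\hat t<\min\operatorname{spec}B$ in (9), then $F_N(\hat t\,)v=0$.

By (11) and (14), for $t=t(m)$,
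$$v^TF_N(t)v\to|v|^2-\sum_i\langle y_i,\alpha_i\rangle=|v|^2-\sum_i\frac{\mathbb E[y_i(\bar y-y_i)]}{k_i}=v^TF(m)v.$$
The variational definition shows that $F\succeq I$ when $t\le0$, and that the derivative of $v^TFv$ in $t$ is $-\|z(m,v)\|^2$. If $z(m,v)=0$, then (16) gives $\bar y=0$ and all $E_i=0$, so $v=0$.

The ordered eigenvalues of $F$ are therefore strictly decreasing. It follows that $L\le r$, that $t(m_\ell)>0$, and that the $\ell$-th smallest eigenvalue of $H$ tends to $t(m_\ell)$ for $\ell\le L$.

For fixed $\ell>L$, the lower limit of this eigenvalue is at least $t_*$. Its upper limit is at most $t_*$, because $H\preceq B$ and $\mu_b$ gives mass to every neighborhood of $t_*$. We call the eigenvectors with $\ell\le L$ *outliers* and the others *edge vectors*.

**Step 6 (The outliers).** Pass to a subsequence along which the vectors $v$ of all $K$ columns converge. For $\ell\le J$, the limit $v^\ell$ belongs to $\ker F(m_\ell)$. By (9) and (11), the vectors $z(m_\ell,v^\ell)$ are orthonormal, so the $v^\ell$ that belong to one kernel are linearly independent.

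The assumption on $K$ implies that they form a basis of this kernel. This is its only use. A change of basis transforms the features and $Q_i$ by the same invertible matrix, and so does not change the claimed limit. By (10), (11) and (17), the noise covariance of these $J$ coordinates tends to $Q_i$.

We check that $Q_i$ is positive definite. Suppose that $\alpha=\sum_\ell c_\ell\alpha_i^\ell$ satisfies $\langle\alpha,(w_i-\eta_i)\alpha\rangle=0$. Group the terms by the distinct values $m$ of $m_\ell$, and write
$$\alpha=\sum_m g_i^{(m)}q_i^{(m)}/k_i(m).$$
The functions $x\mapsto(u_i-\rho_ix)^{-1}$ for distinct $m$ are linearly independent on the continuous part of the spectrum of $w_i$, since the values $\omega_i$ are distinct. By (15), every $q_i^{(m)}$ vanishes.

Fix $m$. The orthogonal components of $q_i=0$ give $y_i=\bar y$ and $n_j=0$ for $j\ne i$. Then $q_j=0$, and so $y_j=\bar y$ for all $j$. By (18), $\sum_{\ell:\,m_\ell=m}c_\ell v^\ell=0$. Hence all $c_\ell$ vanish.

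**Step 7 (The edge vectors).** Let $z$ be an edge vector, with eigenvalue $\hat t\to t_*$. A probe can rescale and combine coordinates, so we need three facts.

*Its signal vanishes.* For fixed $t=t(m)<t_*$, equation (9) gives
$$z_t(v)=(B-t)^{-1}(B-\hat t\,)z, \tag{19}$$
which has norm at most $1+o(1)$. The limit $v$ therefore satisfies $\|z(m,v)\|\le1$ for every $m<m_*$. By (16), $\sum_i\pi_iE_i\le1-\Pi(m)$. Letting $m\uparrow m_*$ gives $y_i=\bar y$ for all $i$ at $m_*$. By (18), $v=0$. In particular, $\alpha_i=B_iz+o(1)$.

*Its noise is uncorrelated with that of the outliers.* Since $v\to0$, equation (19) gives $z=(\hat t-t)(B-t)^{-1}z+o(1)$. Let $\Psi=\Phi(W)A_jv'_j$ be any vector covered by (11). Then
$$\limsup|\langle z,\Psi\rangle|\le(t_*-t)\,\tau\big((b-t)^{-2}\big)^{1/2}\,\|\Phi(w)\|\,\|y'_j\|\le\sqrt{(t_*-t)m_*}\ \|\Phi(w)\|\,\|y_j'\|,$$
where we used $\tau((b-t)^{-2})\le m/(t_*-t)$. Letting $t\uparrow t_*$ gives
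$$\langle z,\Psi\rangle\to0. \tag{20}$$
For an outlier, $B_i(W_i-\eta_i)\alpha_i^\ell$ is a finite sum of such vectors $\Psi$, up to $o(1)$. The cross-covariance (10) therefore tends to zero.

*Its noise does not vanish.* Let $b_{-i}=\sum_{j\ne i}b_j$. Testing $b$ on functions of $b_{-i}$ and using freeness gives
$$t_*\le\tau(b_i)+\min\operatorname{spec}b_{-i}.$$
Any unit combination $z$ of the selected edge vectors satisfies $\langle z,Bz\rangle=\langle z,Hz\rangle+o(1)\to t_*$. Hence $\langle z,B_iz\rangle\le\tau(b_i)+o(1)$. Its noise variance is then
$$\langle z,B_i(I-\eta_iB_i)z\rangle+o(1)\ \ge\ \frac{1-\eta_i\tau(b_i)}{\|w_i\|}-o(1).$$
The constant is positive, because $w_i\ge\eta_i$ and $w_i\ne\eta_i$.

The covariance matrix of $f_i(x_i)$ is thus asymptotically block diagonal, with a bounded inverse. Its outlier block tends to $\operatorname{Cov}(y_i^1,\dots,y_i^J)+Q_i$. The covariance of $f_i(x_i)$ with $Y$ tends to $(\mathbb E[Yy_i^\ell])_{\ell\le J}$ on the outliers and to $0$ on the edge vectors. The least-squares formula for $\sigma$ gives the stated limit. This limit does not depend on the subsequence, which completes the proof. ∎

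### A.2 Proofs of Theorem 2 and Corollary 1

**Step 1 (The threshold).** Since $\varphi$ is uncorrelated with the other coordinates of $a$, the matrix $F(m)$ is block diagonal. Its block for $\varphi$ is the scalar
$$1+\frac\theta{k_1}-\frac{\theta u_1^2}m=1-\theta\rho_1(m).$$
This has a zero in $(0,m_*)$ if and only if $\theta>1+\sqrt{\delta_1}$ and $m_\theta<m_*$.

If there is no zero, no kernel vector involves $\varphi$. Along any subsequence, Steps 6 and 7 above show that $\operatorname{Cov}(f_1(x_1))$ has a bounded inverse and that $\operatorname{Cov}(f_1(x_1),\varphi)\to0$. These facts do not use the assumption on $K$, so ii) follows. By (11) and (20), the training coefficient of determination also tends to $0$ in this case.

**Step 2 (The value).** In case i), choose one kernel vector with $y_1=Y_\varphi$ and $y_j=0$ for $j\ge2$. Choose the others with no component along $\varphi$. All the cross terms $E_j$ between the two groups vanish. As $K\ge r\ge L$, Theorem 1 gives the limit $1/(1+Q)$, where $Q$ is the diagonal entry of $Q_1$ for the chosen vector.

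Write $u=u_1(m_\theta)$. Then $E_1=(u-1)^2$ and $E_j=u^2$ for $j\ge2$. With $P=s/(1-s)$, we have
$$0<1-\pi_1-s=(1-\pi_1)(1-s)(1-p_1P).$$
Formula (4) becomes
$$Q=\frac{p_1\big[(u-1)^2/u^2+P\big]}{1-p_1P}.$$
Since $u-1=k_1/\theta$, formula (2) gives
$$1+p_1\frac{(u-1)^2}{u^2}=1+\frac{\delta_1}{(\theta-1)^2-\delta_1}=\frac1{\sigma_{\rm PCA}}.$$
Thus $1/(1+Q)=\sigma_{\rm PCA}(1-p_1P)$, which is (5).

On the training set, the edge vectors are asymptotically orthogonal to the sample of $\varphi$, by (20). The other outliers are orthogonal in the limit to both $Y_\varphi$ and the chosen outlier. By (16), the coefficient of determination tends to
$$\frac{u^2}{u^2+\nu}=\frac{u^2(1-\pi_1-s)}{u^2(1-\pi_1)+\pi_1(u-1)^2}=(1-s)\sigma_\infty .$$
This proves Theorem 2.

**Step 3 (Modalities of equal size).** In Corollary 1, all $p_i(m_\theta,m_\theta)$ equal the stated $p$. The condition $m_\theta<m_*$ reads $Mp/(1+p)<1$, that is, $(M-1)p<1$. Substituting $s=(M-1)p/(1+p)$ in (5) gives the formula. Both $p$ and $s$ increase with $\lambda$, which proves the monotonicity.

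Let $\lambda=\infty$ and $l=\theta-1$. Then $\theta/k=cl/\delta$, so $(M-1)p<1$ is (6). Equivalently,
$$M\delta^2-l\big(l-2(M-1)c\big)\delta+(M-1)c^2l^2<0.$$
The leading and constant coefficients are positive, so the positive solutions form an interval bounded away from $0$ and $\infty$. It is non-empty if and only if
$$l>2c\big(M-1+\sqrt{M(M-1)}\big).$$
For $c=1$, this is $\theta>(\sqrt M+\sqrt{M-1})^2$. In that case (6) also implies $(M-1)l^2<\delta l^2$, so $\delta>M-1$. ∎

*Remark.* Step 2 shows that the limit representation is disentangled, up to a change of latent basis. The feature $\varphi$ appears in a single coordinate of encoder 1, and this coordinate contains no other latent feature. On test data, the same coordinate of the other encoders is pure noise.

### A.3 Proof of Theorem 3

As before, we argue along subsequences on which the convergences in probability hold almost surely. The data are not centered in this section.

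**Step 1 (The cost of an embedding).** Let $\Gamma_i=X_iX_i^T/N$ and $S_i=A_iA_i^T/N$, and put $\vartheta_N=\theta_N/\delta_N$. The singular values of $G_i$ are $\sqrt D+O(\sqrt N)$. Hence, in operator norm,
$$\Gamma_i=\delta_N(I+\vartheta_NS_i)+O(\sqrt{\delta_N}),\qquad\delta_N\Gamma_i^{-1}=(I+\vartheta_NS_i)^{-1}+O(\delta_N^{-1/2}). \tag{21}$$
Every configuration $\mathbf Z=(Z_1,\dots,Z_M)$ with unit rows is therefore attainable. The cheapest encoders that attain it are $V_i=X_i^T\Gamma_i^{-1}Z_i/N$.

Since $\|Z_i\|_F^2=N$ and $\sqrt{\delta_N}/\theta_N\to0$, equation (21) gives
$$\sum_i\|V_i\|_F^2=\frac M{\delta_N}-\frac{\theta_N}{\delta_N^2}\,\mathcal G_N(\mathbf Z),\qquad\mathcal G_N(\mathbf Z)=\frac1N\sum_i\operatorname{Tr}\big[Z_i^TS_i(I+\vartheta_NS_i)^{-1}Z_i\big]+o(1),$$
uniformly in $\mathbf Z$. Let $z_{in}$ denote the rows of $Z_i$, and put $\hat C_i=N^{-1}\sum_n\zeta_nz_{in}^T$. The empirical second-moment matrix of $\zeta$ tends to $I$, so
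$$\mathcal G_N(\mathbf Z)=\sum_i\operatorname{Tr}[\hat C_i^TT_i\hat C_i]+o(1).$$
In particular, $\mathcal G_N$ is bounded.

**Step 2 (A transport problem).** Let $\mathbf Z$ be optimal for (7), and let $\mathbf Z^0$ minimize $\mathcal L$ among configurations of $N$ points. Continuity of $\mathcal L$ gives $\mathcal L(\mathbf Z^0)\to\mathcal L(\mu_*)$. Since $\theta_N/\delta_N^2\to0$, we also have $\mathcal L(\mathbf Z)\to\mathcal L(\mu_*)$. By compactness and uniqueness of $\mu_*$, both empirical laws tend to $\mu_*$. In particular, $\hat C_i-\hat C_1\to0$.

Permuting the samples of $\mathbf Z^0$ does not change its loss, and $\mathcal L(\mathbf Z)\ge\mathcal L(\mathbf Z^0)$. Optimality of $\mathbf Z$ therefore implies that $\mathcal G_N(\mathbf Z)$ is at least the value of $\mathcal G_N$ at every permutation of $\mathbf Z^0$.

Let $\mathcal C$ be the set of matrices $\mathbb E[\zeta z^T]$, over all couplings of $\zeta$ with a uniform $z\in\mathbb S^{K-1}$. By tightness and uniform integrability, every limit point $C$ of $\hat C_1$ belongs to $\mathcal C$.

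Conversely, every element of $\mathcal C$ is a limit along suitable permutations of $\mathbf Z^0$. Indeed, draw $N$ pairs from the coupling. Match their first components optimally to the $\zeta_n$, and their second components optimally to the rows of $Z_1^0$. Both mean squared displacements vanish, because the empirical laws converge in quadratic Wasserstein distance.

Consequently, every limit point $C$ maximizes
$$\|C\|_T^2:=\operatorname{Tr}[C^TTC]$$
over $\mathcal C$. This is a Euclidean norm, since the rows of the $R_i$ span $\mathbb R^d$ and so $T$ is positive definite.

**Step 3 (Maximizers have full rank).** Let $(\zeta,z)$ realize a maximizer $C$, and suppose that $\operatorname{rank}C<\min(K,d)$. Choose a unit vector $w\in\ker C$ and a vector $e\in\mathbb R^d$ outside the range of $TC$. Let $U=C^TT\zeta$, so that $w\cdot U=0$. Since $\zeta$ has a density, the law of $e\cdot\zeta$ given $U$ has no atom. Let $\operatorname{med}(U)$ be its median.

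Draw $\zeta'$ from the law of $\zeta$ given $U$, conditionally independently of $z$. Then
$$\epsilon=\operatorname{sign}\big(e\cdot\zeta'-\operatorname{med}(U)\big)$$
is a uniform sign, independent of $(U,z)$. The vector
$$z'=z-(w\cdot z)\,w+\epsilon\,|w\cdot z|\,w$$
is uniform on the sphere, so $C'=\mathbb E[\zeta'z'^T]$ belongs to $\mathcal C$. We have
$$\operatorname{Tr}[C^TTC']=\mathbb E[U\cdot z']=\mathbb E[U\cdot z]=\|C\|_T^2,$$
and hence $\|C'\|_T^2=\|C\|_T^2+\|C'-C\|_T^2$. On the other hand,
$$e^TC'w=\mathbb E\big[\,|e\cdot\zeta'-\operatorname{med}(U)|\,|w\cdot z|\,\big]>0=e^TCw.$$
Thus $C'\ne C$, which contradicts maximality. We conclude that $\operatorname{rank}C=\min(K,d)$.

**Step 4 (Test outputs).** On a fresh sample,
$$f_i(x_i)=\frac{\theta_N}NZ_i^T\Gamma_i^{-1}A_ia_i+\frac1NZ_i^T\Gamma_i^{-1}G_i\xi_i.$$
The second term has mean square at most $\|V_i\|_F^2=O(1/\delta_N)$, which is $o(\vartheta_N^2)$ by (B). Along a subsequence on which $\hat C_1\to C$, equation (21) then gives
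$$\vartheta_N^{-1}f_i(x_i)\to C^TT_i\zeta\quad\text{in }L^2.$$
Using a fixed probe on the rescaled output, we obtain
$$\liminf\sigma(f_i;Y)\ge\sigma(C^TT_i\zeta;Y).$$

If $K\ge d$, then $C^T$ is injective. The coordinates of $C^TT_i\zeta$ then span the same space as those of $a_i$, so the lower bound equals $\sigma(a_i;Y)=\sigma(x_i;Y)$. The reverse inequality holds because $f_i$ is linear. This proves i).

**Step 5 (Small latent dimension).** If $\zeta$ is Gaussian, then $\mathcal C$ is invariant under left multiplication by orthogonal matrices. By Step 3, $CC^T$ has eigenvalues $c_1\ge\dots\ge c_K>c_{K+1}=0$. Write
$$CC^T=\sum_{j\le K}(c_j-c_{j+1})P_j,$$
where the $P_j$ are nested orthogonal projections of rank $j$.

By Ky Fan's inequality, $\operatorname{Tr}[TP_j]$ is at most the sum of the $j$ largest eigenvalues of $T$. A single rotation attains all these bounds, so maximality forces equality for $j=K$. By the spectral gap, the range of $C$ is the top-$K$ eigenspace of $T$.

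Write $Y_\varphi=e\cdot\zeta$ for a unit vector $e$. Since $\varphi$ is specific,
$$T_1e=Te=\frac{\operatorname{Var}\varphi}{1+\vartheta\operatorname{Var}\varphi}\,e.$$
Under the hypothesis of ii), $e=Cw$ for some $w$. Then $w\cdot C^TT_1\zeta$ is a non-zero multiple of $Y_\varphi$, and Step 4 gives $\sigma(f_1;Y_\varphi)\to1$. ∎
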